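\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\fto}{\Rightarrow}
\newcommand{\SA}{\Sigma_A}
\newcommand{\SP}{\Sigma_L}
\newcommand{\ds}{\mathit{ds}}
\newcommand{\FK}[2]{\mathit{fK}^{\,#1}_{#2}}
\newcommand{\FP}[2]{\mathit{fPDL}^{#1}_{#2}}
\newcommand{\fPDL}{\mathit{fPDL}}

\begin{document}
\sloppy

\title{Characterizing Crisp Simulations and Crisp Directed Simulations between Compact Fuzzy Transition Systems with and without the Baaz Projection}
\author{Claude}
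\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the Hennessy-Milner theorems of Nguyen and Nguyen for crisp simulations and crisp directed simulations between fuzzy labeled transition systems. For every left-continuous t-norm, we determine exactly which sets of increasing connectives can take the place of the Baaz projection. Every such set works for all compact systems, a class that includes the image-finite systems and many infinitely branching, non-witnessed ones. The positive fragments of fuzzy propositional dynamic logic need no additional connective iff the t-norm is isomorphic to the {\L}ukasiewicz or the product t-norm. For positive {\L}ukasiewicz modal logic, the compact systems form a maximal Hennessy-Milner class, and the logical preorder between arbitrary systems is crisp directed similarity between their ultrafilter extensions. No other left-continuous t-norm, up to isomorphism, has the latter property.
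\end{abstract}

\section{Introduction}

Simulations and directed simulations order the states of labeled transition systems by their behavior. A simulation requires labels to grow and every transition of the smaller state to be matched by the larger one. A directed simulation~\cite{KR97} requires transitions to be matched in both directions. Positive existential modal formulas are preserved under the former, and positive modal formulas under the latter. A Hennessy-Milner theorem gives the converse for a class of systems: preservation of the formulas is itself a simulation, or a directed simulation~\cite{BRV,KR97}.

In a {\em fuzzy labeled transition system} (FLTS), labels and transitions have degrees in $[0,1]$. Whether a Hennessy-Milner theorem holds then depends on the class of systems, the t-norm and the available connectives. The works closest to ours are the following.

In~\cite{NN21} Nguyen and Nguyen proved such theorems for crisp simulations and crisp directed simulations, under any left-continuous t-norm. Their logics have the Baaz projection $\triangle$ and use all values from $[0,1]$ as constants. For simulations, both FLTSs are assumed to be witnessed and modally saturated \cite[Theorem~2]{NN21}. For directed simulations, both are assumed to be image-finite \cite[Theorem~4]{NN21}. Preservation is proved for witnessed FLTSs \cite[Theorems~1 and~3]{NN21}.

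In~\cite{MM14,MM18} Marti and Metcalfe gave necessary and sufficient algebraic conditions for the Hennessy-Milner property of bisimulations, for image-finite and for modally saturated models with crisp accessibility. Diaconescu~\cite{Dia20} gave such a condition for image-finite models with many-valued accessibility, and B\'ilkov\'a and Dost\'al~\cite{BD16} studied the problem coalgebraically. The idea of reducing the property to a condition on propositional formulas comes from this line of work, which concerns equivalence of states.

In~\cite{Ng26} Nguyen characterized {\em fuzzy} directed simulations between image-finite models, for right-continuous multiplications, and asked whether the constructor $a\otimes\varphi$ is needed for that result. Quantitative Hennessy-Milner theorems~\cite{WS,FGH} compare behavioral and logical distances by means of uniform approximation. Our Lemma~\ref{lem:sep} is related to this technique, but it translates between logics with different t-norms and allows discontinuous operators.

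These results do not tell when $\triangle$ is needed for crisp (directed) simulations, nor how far image-finiteness can be relaxed in the directed case. In this paper, we prove the following for left-continuous t-norms.
\begin{itemize}
\item Replace $\triangle$ by any set of increasing connectives. The Hennessy-Milner property holds for all {\em compact} FLTSs iff it holds for those with four states, iff unary terms that fix~$1$ can bring every $c<1$ arbitrarily close to~$0$ (Theorem~\ref{thm:HM}). The instance for $\triangle$ contains both Hennessy-Milner theorems of~\cite{NN21} and extends the directed one to FLTSs that need be neither image-finite nor witnessed.
\item In the positive fragments of fuzzy propositional dynamic logic (PDL), $\triangle$ can simply be deleted iff the t-norm is isomorphic to the {\L}ukasiewicz or the product t-norm. One constant besides $1$ then suffices (Theorem~\ref{thm:free}).
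\item Positive modal formulas characterize crisp directed similarity between the ultrafilter extensions of {\em arbitrary} FLTSs iff the above condition on terms holds, the connectives are continuous and the t-norm is isomorphic to the {\L}ukasiewicz t-norm (Theorem~\ref{thm:all}). For these logics, the class of compact FLTSs cannot be enlarged (Theorem~\ref{thm:max}).
\end{itemize}
We also answer the question of~\cite{Ng26}: the constructor $a\otimes\varphi$ is needed unless $\otimes$ is the minimum (Proposition~\ref{prop:question}).

Section~\ref{sec:prel} fixes notation. Section~\ref{sec:compact} proves the main theorem, and Section~\ref{sec:free} treats logics without $\triangle$. Section~\ref{sec:ue} deals with arbitrary FLTSs, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prel}

\subsection{Fuzzy Sets and Fuzzy Operators}

Throughout, ``increasing'' is meant in the weak sense, $\otimes$ is a left-continuous t-norm, and $\fto$ is its residuum. Thus $u\otimes v\le w$ iff $u\le(v\fto w)$. The t-norm distributes over suprema. The residuum turns suprema in its first argument into infima and preserves infima in its second argument. Moreover, $(u\otimes v\fto w)=(u\fto(v\fto w))$, and $(u\fto v)=1$ iff $u\le v$. The {\L}ukasiewicz t-norm and its dual are
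\[ u\odot v=\max\{0,u+v-1\},\quad u\oplus v=\min\{1,u+v\}. \]

Write $c^n$ for $c\otimes\dots\otimes c$ ($n$ times). The t-norm is {\em Archimedean} if $c^n\to0$ for every $c<1$. We use two known facts~\cite{KMP}; the continuity assertion in the first is due to Koles\'arov\'a~\cite{Kol}.
\begin{itemize}
\item[(T1)] A left-continuous t-norm is Archimedean iff it is isomorphic, by an increasing bijection of $[0,1]$, to $\odot$ or to the product. In particular, it is then continuous.
\item[(T2)] If $\otimes$ is continuous and not Archimedean, there is $e\in(0,1)$ with $e\otimes u=\min\{e,u\}$ for all~$u$.
\end{itemize}

For a fuzzy set $g:X\to[0,1]$ and an ultrafilter $V$ on $X$, $\lim_V g$ is the unique $c$ such that $\{x\mid |g(x)-c|<\varepsilon\}\in V$ for all $\varepsilon>0$. Such limits commute with continuous operations. Empty suprema and disjunctions are $0$, and empty conjunctions are~$1$.

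\subsection{Fuzzy Labeled Transition Systems}

Fix non-empty sets $\SA$ of actions and $\SP$ of labels, of any cardinality. An FLTS $\mS=\tuple{S,\delta,L}$ consists of a non-empty set $S$ and functions $\delta:S\times\SA\times S\to[0,1]$ and $L:S\to(\SP\to[0,1])$. It is {\em image-finite} if all the sets $\{y\mid\delta(x,\varrho,y)>0\}$ are finite.

Given also $\mS'=\tuple{S',\delta',L'}$ and $Z\subseteq S\times S'$, consider the following conditions, for all $\tuple{x,x'}\in Z$ and $\varrho\in\SA$:
\begin{itemize}
\item[(S1)] $L(x)(p)\le L'(x')(p)$ for all $p\in\SP$;
\item[(S2)] whenever $\delta(x,\varrho,y)>0$, there is $y'$ with $\tuple{y,y'}\in Z$ and $\delta(x,\varrho,y)\le\delta'(x',\varrho,y')$;
\item[(S3)] whenever $\delta'(x',\varrho,y')>0$, there is $y$ with $\tuple{y,y'}\in Z$ and $\delta'(x',\varrho,y')\le\delta(x,\varrho,y)$.
\end{itemize}
The relation $Z$ is a {\em (crisp) simulation}, or {\em $s$-simulation}, if it satisfies (S1) and (S2). It is a {\em (crisp) directed simulation}, or {\em $\ds$-simulation}, if it satisfies all three. The letter $\kappa$ ranges over $\{s,\ds\}$. Unions of $\kappa$-simulations are $\kappa$-simulations, so there is a largest one, denoted by~$\lesssim^\kappa$.

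\subsection{Fuzzy PDL and Its Positive Fragments}

Formulas of $\fPDL$ are built from constants $a\in[0,1]$ and labels by $\land$, $\lor$, $\to$, $\tuple{\alpha}$ and $[\alpha]$. Programs $\alpha$ are built from actions and tests $\varphi?$ by $\circ$, $\cup$ and~$^*$. We write $\varphi^\mS(x)$, or just $\varphi(x)$, for the value of $\varphi$ at~$x$. Here $p(x)=L(x)(p)$, the symbols $\land,\lor,\to$ denote $\min,\max,\fto$, and modal operators act on fuzzy sets $g$ by
\begin{align*}
(\tuple{\alpha}g)(x)&=\sup\nolimits_y\,(\alpha(x,y)\otimes g(y)),\\
([\alpha]g)(x)&=\inf\nolimits_y\,(\alpha(x,y)\fto g(y)).
\end{align*}
For programs, $\varrho(x,y)=\delta(x,\varrho,y)$, and $(\varphi?)(x,y)$ is $\varphi(x)$ if $x=y$ and $0$ otherwise. Further, $\cup$ is the maximum, $\circ$ is the sup-$\otimes$ composition, and $\alpha^*$ is the supremum of the $n$-fold compositions of $\alpha$, for $n\ge0$. The laws of $\otimes$ and $\fto$ give
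\begin{equation}\label{eq:prog}
\begin{aligned}
\tuple{\alpha\circ\beta}g&=\tuple{\alpha}\tuple{\beta}g, & [\alpha\circ\beta]g&=[\alpha][\beta]g,\\
\tuple{\alpha\cup\beta}g&=\tuple{\alpha}g\lor\tuple{\beta}g, & [\alpha\cup\beta]g&=[\alpha]g\land[\beta]g,\\
\tuple{\alpha^*}g&=\sup\nolimits_n\tuple{\alpha}^ng, & [\alpha^*]g&=\inf\nolimits_n[\alpha]^ng,\\
\tuple{\varphi?}g&=\varphi\otimes g, & [\varphi?]g&=(\varphi\fto g).
\end{aligned}
\end{equation}

A {\em connective} is a function $h:[0,1]^k\to[0,1]$, with $k\ge1$, that is increasing in each argument. It need not be continuous. An example is the Baaz projection $\triangle$, which maps $1$ to $1$ and all other values to~$0$. For a set $H$ of connectives, interpreted pointwise, we define four languages.
\begin{itemize}
\item $\FK{s}{H}$ has the constructors $1$, $p$, $\varphi\land\psi$, $a\to\varphi$, $\tuple{\varrho}\varphi$ and $h(\varphi_1,\dots,\varphi_k)$, for $a\in[0,1]$ and $h\in H$.
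\item $\FK{\ds}{H}$ has in addition $a$, $\varphi\lor\psi$ and $[\varrho]\varphi$.
\item $\FP{\ds}{H}$ has in addition $\tuple{\alpha}\varphi$ and $[\gamma]\varphi$. The {\em diamond programs} $\alpha$ are built by $\circ,\cup,{}^*$ from actions and tests $\psi?$, and the {\em box programs} $\gamma$ from actions and tests $(\psi\to a)?$, where $\psi$ is a formula of $\FP{\ds}{H}$.
\item $\FP{s}{H}$ is the box-free part of $\FP{\ds}{H}$.
\end{itemize}
We omit the braces when $H$ is a singleton. For $H=\{\triangle\}$, these are the four fragments of~\cite{NN21}, since $1$ can be written as $0\to p$.

For a set $\mL$ of formulas, $x\le_\mL x'$ means that $\varphi(x)\le\varphi(x')$ for all $\varphi\in\mL$. We say that $\mL$ {\em characterizes} $\lesssim^\kappa$ on $\tuple{\mS,\mS'}$ if $\le_\mL$ and $\lesssim^\kappa$ coincide on $S\times S'$.

\section{Crisp (Directed) Simulations between Compact FLTSs and Their Logical Characterizations}
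\label{sec:compact}

We begin with the condition on FLTSs, continue with the condition on connectives, and then prove preservation and the Hennessy-Milner property.

\subsection{Compact FLTSs}

We use an auxiliary language that does not depend on $\otimes$ or~$H$. The set $\mO^{\ds}$ of {\em observables} is generated from $0$, $1$ and the labels by $\land$, $\lor$, $\odot$, $\oplus$ and the operators
\begin{align*}
(\Diamond_\varrho f)(x)&=\sup\nolimits_y\,(\delta(x,\varrho,y)\odot f(y)),\\
(\Box_\varrho f)(x)&=\inf\nolimits_y\,((1-\delta(x,\varrho,y))\oplus f(y)).
\end{align*}
Its $\Box$-free part is $\mO^s$. Thus observables are positive modal formulas evaluated under the {\L}ukasiewicz t-norm.

\begin{definition}
An FLTS $\mS$ is {\em upper $\kappa$-compact} if, for all $x\in S$, $\varrho\in\SA$ and every ultrafilter $V$ on $S$ with $a=\lim_V\delta(x,\varrho,\cdot)>0$, there is $y\in S$ such that
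\[ \delta(x,\varrho,y)\ge a\ \text{ and }\ f(y)\ge\lim\nolimits_Vf\ \text{ for all } f\in\mO^\kappa. \]
{\em Lower $\kappa$-compactness} is defined in the same way, with $f(y)\le\lim_Vf$. We call $\mS$ {\em $s$-compact} if it is upper $s$-compact, and {\em $\ds$-compact} if it is upper and lower $\ds$-compact.

A pair $\tuple{\mS,\mS'}$ is {\em $\kappa$-compact} if $\mS'$ is upper $\kappa$-compact and, when $\kappa=\ds$, $\mS$ is lower $\ds$-compact.
\end{definition}

Any two $\kappa$-compact FLTSs form a $\kappa$-compact pair. For $\kappa=s$, the first member of a compact pair is unrestricted. Theorem~\ref{thm:max} will describe compactness without reference to formulas.

\begin{proposition}\label{prop:classes}
An FLTS $\mS$ is $s$-compact and $\ds$-compact in each of the following cases.
\begin{enumerate}
\item All the sets $\{y\mid\delta(x,\varrho,y)\ge b\}$ with $b>0$ are finite. This includes the image-finite FLTSs.
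\item $S$ is a Hausdorff space on which all labels are continuous, and for each $\varrho$ there are a non-empty compact space $C$ and continuous maps $\nu:S\times C\to S$ and $w:S\times C\to[0,1]$ with
\[ \delta(x,\varrho,y)=\sup\{w(x,c)\mid \nu(x,c)=y\}. \]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x,\varrho,V,a$ be as in the definition. In the first case, $V$ contains the finite set $\{y\mid\delta(x,\varrho,y)\ge a/2\}$. So it is principal, and its generator is the required state.

In the second case, $(\Diamond_\varrho f)(x)=\sup_c(w(x,c)\odot f(\nu(x,c)))$, and dually for $\Box_\varrho$. Taking a supremum or infimum over a compact parameter preserves continuity, so all observables are continuous. For each $y$ with $\delta(x,\varrho,y)>0$, choose $c_y$ with $\nu(x,c_y)=y$ and $w(x,c_y)=\delta(x,\varrho,y)$; this is possible because the fiber is compact. These $y$ form a member of $V$, so $c_y$ converges along $V$ to some $c\in C$. For $z=\nu(x,c)$, continuity gives $\delta(x,\varrho,z)\ge w(x,c)=a$ and $f(z)=\lim_Vf$ for all observables~$f$.
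\end{proof}

The second case covers continuous fuzzy control systems on $\mathbb{R}^n$ with a compact set of inputs. Taking $C=S$, it also covers compact Hausdorff spaces with continuous labels and transition degrees.

\begin{example}\label{ex:interval}
Let $\SP=\{p,q\}$, $S=[0,1]$, $\delta\equiv1$, $p(u)=u$ and $q(u)=1-u$. This FLTS is $\ds$-compact. Every state has continuum many pairwise incomparable successors. The infimum defining $[\varrho](\triangle p\lor q)$ is $0$ and is not attained, so the FLTS is not witnessed in the sense of~\cite{NN21}, for any t-norm.
\end{example}

\subsection{Sharp Fragments}

A {\em term} of $\FK{\kappa}{H}$ is a formula without modal operators in which only one fixed label $p$ may occur. We regard it as an increasing function on $[0,1]$.

\begin{definition}
The language $\FK{\kappa}{H}$ is {\em sharp} if, for all $c<1$ and $\varepsilon>0$, it has a term $t$ with $t(1)=1$ and $t(c)\le\varepsilon$.
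\end{definition}

For every t-norm, sharpness holds if $H$ contains $\triangle$, or the continuous hedge $u\mapsto u\cdot u$. To handle languages with few constants as well, we isolate what the proofs use.

\begin{definition}
A {\em $\kappa$-threshold language} is a set $\mL$ of formulas that contains $1$ and the labels, is closed under $\land$ and all $\tuple{\varrho}$ (for $\kappa=\ds$, also under $\lor$ and all $[\varrho]$), and satisfies:
\begin{itemize}
\item[(A)] for $0\le b<a\le1$ and $\varepsilon>0$, it is closed, up to equivalence, under some increasing function $t_{a,b,\varepsilon}:[0,1]\to[0,1]$ with $t_{a,b,\varepsilon}(a)=1$ and $t_{a,b,\varepsilon}(b)\le\varepsilon$;
\item[(B)] if $\kappa=\ds$, then for $0<r'<r\le1$ it has a formula with a constant value $c$ such that $(r\fto c)<(r'\fto c)$.
\end{itemize}
\end{definition}

A sharp $\FK{\kappa}{H}$ is a $\kappa$-threshold language. For (A), use $t(a\to p)$, where $t(1)=1$ and $t(a\fto b)\le\varepsilon$. For (B), use $c=r'$.

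The next lemma is standard in {\L}ukasiewicz logic (cf.~\cite{HT13}).

\begin{lemma}\label{lem:tau}
For $0\le b<a\le1$, some composition $\tau_{a,b}$ of the maps $u\mapsto u\oplus u$ and $u\mapsto u\odot u$ sends $a$ to $1$ and $b$ to~$0$.
\end{lemma}

\begin{proof}
The first map doubles $a-b$ if $a\le1/2$, and the second does so if $b\ge1/2$. After finitely many steps we thus reach $b<1/2<a$. The first map then gives $b<a=1$, and iterating the second brings $b$ to~$0$.
\end{proof}

\subsection{Logical Characterizations}

Preservation requires no assumption on the FLTSs.

\begin{theorem}\label{thm:pres}
For arbitrary FLTSs and every set $H$ of connectives, $x\lesssim^\kappa x'$ implies $\varphi(x)\le\varphi(x')$ for all formulas $\varphi$ of $\FP{\kappa}{H}$.
\end{theorem}

\begin{proof}
For fuzzy subsets $g$ of $S$ and $g'$ of $S'$, write $g\sqsubseteq g'$ if $g(x)\le g'(x')$ whenever $x\lesssim^\kappa x'$. We show by simultaneous induction that $\varphi^\mS\sqsubseteq\varphi^{\mS'}$, that $\tuple{\alpha}$ preserves $\sqsubseteq$ for diamond programs $\alpha$, and, for $\kappa=\ds$, that $[\gamma]$ preserves $\sqsubseteq$ for box programs~$\gamma$.

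Let $g\sqsubseteq g'$ and $x\lesssim^\kappa x'$. By (S2), each non-zero value $\delta(x,\varrho,y)\otimes g(y)$ is at most some $\delta'(x',\varrho,y')\otimes g'(y')$. By (S3), each value $\delta'(x',\varrho,y')\fto g'(y')$ below $1$ is at least some $\delta(x,\varrho,y)\fto g(y)$. This settles actions. The other programs follow from~\eqref{eq:prog}, since suprema and infima preserve $\sqsubseteq$, and both $\psi\otimes g$ and $(\psi\fto a)\fto g$ are increasing in $\psi$ and~$g$. For formulas, labels are covered by (S1), modal formulas by the claims on programs, and the remaining constructors by monotonicity.
\end{proof}

Taking $\otimes=\odot$ and $H=\{\odot,\oplus\}$ shows that the members of $\mO^\kappa$ are preserved too. We now state the main result.

\begin{theorem}\label{thm:HM}
Let $\otimes$ be a left-continuous t-norm, $H$ a set of connectives and $\kappa\in\{s,\ds\}$. The following are equivalent:
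\begin{enumerate}
\item[(a)] $\FK{\kappa}{H}$ is sharp;
\item[(b)] $\FK{\kappa}{H}$ characterizes $\lesssim^\kappa$ on all $\kappa$-compact pairs of FLTSs;
\item[(c)] $\FK{\kappa}{H}$ characterizes $\lesssim^\kappa$ on $\tuple{\mS,\mS}$ for every FLTS $\mS$ with four states.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first shows that a threshold language detects every gap in the values of an observable, uniformly over all FLTSs. Working with gaps removes the need for attained suprema and infima, and for continuity of the operators. For a finite set $\Phi$ of formulas, put $\Phi(x)=\sup\{\varphi(x)\mid\varphi\in\Phi\}$. We use sets because $\FK{s}{H}$ may lack disjunction.

\begin{lemma}\label{lem:sep}
Let $\mL$ be a $\kappa$-threshold language. For all $f\in\mO^\kappa$, reals $b<a$ and $\varepsilon>0$, there is a finite set $\Phi=\Phi[f;a,b,\varepsilon]\subseteq\mL$ such that, at every state $x$ of every FLTS,
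\begin{itemize}
\item $f(x)\ge a$ implies $\Phi(x)=1$;
\item $f(x)\le b$ implies $\Phi(x)\le\varepsilon$.
\end{itemize}
Consequently, $x\le_\mL x'$ implies $x\le_{\mO^\kappa}x'$ in arbitrary FLTSs.
\end{lemma}

\begin{proof}
We use induction on $f$, for all $a,b,\varepsilon$ at once. If $a>1$, take $\emptyset$. If $b<0$, take $\{1\}$. So let $0\le b<a\le1$. For $f=0$, $1$ and $p$, take $\emptyset$, $\{1\}$ and $\{t_{a,b,\varepsilon}(p)\}$, respectively.

Fix $\eta=1/N$, with $N$ a positive integer and $5\eta\le a-b$. Let $G=\{0,\eta,2\eta,\dots,1\}$, and let $\lfloor u\rfloor$ be the greatest element of $G$ not exceeding~$u$. In the modal cases, $d_y$ stands for $\delta(x,\varrho,y)$.

\smallskip
{\em Case $f=g\star h$, with $\star\in\{\land,\lor,\odot,\oplus\}$.} The operation $\star$ is increasing and 1-Lipschitz in each argument. Let $\Phi$ consist of all $\varphi\land\psi$ with
\[ \varphi\in\Phi[g;r,r-\eta,\varepsilon],\quad \psi\in\Phi[h;v,v-\eta,\varepsilon], \]
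where $r,v\in G$ and $r\star v\ge a-2\eta$.

If $f(x)\ge a$, then $r=\lfloor g(x)\rfloor$ and $v=\lfloor h(x)\rfloor$ yield a member with value~$1$. If some member exceeds $\varepsilon$ at $x$, then $g(x)>r-\eta$ and $h(x)>v-\eta$. Hence $f(x)\ge(r\star v)-2\eta\ge a-4\eta>b$.

\smallskip
{\em Case $f=\Diamond_\varrho g$.} Let $\Phi$ consist of all
\[ t_{r,r-\eta,\varepsilon}(\tuple{\varrho}\psi)\quad\text{with}\quad\psi\in\Phi[g;v,v-\eta,\eta], \]
where $r,v\in G$ and $r+v-1\ge a-3\eta$. Such an $r$ is at least $2\eta$.

If $f(x)\ge a$, some $y$ has $d_y+g(y)-1>a-\eta$. Then $r=\lfloor d_y\rfloor$ and $v=\lfloor g(y)\rfloor$ are admissible, and one of the corresponding $\psi$ has $\psi(y)=1$. So $(\tuple{\varrho}\psi)(x)\ge r$ and $\Phi(x)=1$.

If some member exceeds $\varepsilon$ at $x$, then $(\tuple{\varrho}\psi)(x)>r-\eta$. So some $y$ has $d_y>r-\eta$ and $\psi(y)>r-\eta\ge\eta$. The latter gives $g(y)>v-\eta$. Hence $f(x)>r+v-1-2\eta\ge a-5\eta\ge b$.

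\smallskip
{\em Case $f=\Box_\varrho g$.} Here $\kappa=\ds$. As in the proof of \cite[Theorem~4]{NN21}, a constant disjunct will mask the transitions of low degree. For each $r\in G$ with $r\ge2\eta$, use (B) to choose $c_r$ with
\[ (r\fto c_r)<a_r:=((r-\eta)\fto c_r). \]
As $\fto$ preserves infima in its second argument, there is $\varepsilon_r\in(0,1]$ with
\[ b_r:=(r\fto\max\{c_r,\varepsilon_r\})<a_r. \]
Define
\begin{align*}
\Psi_r&=\Phi[g;\ r+a-1-\eta,\ r+a-1-2\eta,\ \varepsilon_r],\\
\chi_r&=[\varrho]\big(c_r\lor\textstyle\bigvee\Psi_r\big),
\end{align*}
and let $\Phi$ have the single member $\bigwedge_r t_{a_r,b_r,\varepsilon}(\chi_r)$.

Suppose $f(x)\ge a$, so that $g(y)\ge d_y+a-1$ for all~$y$. Fix~$r$. If $d_y\le r-\eta$, then $(d_y\fto c_r)\ge a_r$. Otherwise $g(y)\ge r+a-1-\eta$, so $\Psi_r(y)=1$. Thus $\chi_r(x)\ge a_r$ for all $r$, and $\Phi(x)=1$.

Suppose $f(x)\le b$. Since $b+\eta<1$, some $y$ satisfies $1-d_y+g(y)<b+\eta$. Then $d_y>1-b-\eta\ge4\eta$, so $r=\lfloor d_y\rfloor$ is admissible. Moreover,
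\[ g(y)<r+b+2\eta-1\le r+a-1-2\eta. \]
Therefore $\Psi_r(y)\le\varepsilon_r$. As $d_y\ge r$, we get $\chi_r(x)\le b_r$ and $\Phi(x)\le\varepsilon$. This completes the induction.

\smallskip
Finally, if $f(x)>f(x')$, some member of $\Phi[f;f(x),f(x'),1/2]$ has value $1$ at $x$ and at most $1/2$ at~$x'$.
\end{proof}

\begin{lemma}\label{lem:obs}
$\mO^\kappa$ characterizes $\lesssim^\kappa$ on every $\kappa$-compact pair $\tuple{\mS,\mS'}$.
\end{lemma}

\begin{proof}
By preservation, we only need to show that the relation $\le_{\mO^\kappa}$ is a $\kappa$-simulation. It satisfies (S1) because labels are observables. Let $x\le_{\mO^\kappa}x'$.

For (S2), let $a=\delta(x,\varrho,y)>0$. For finite $F\subseteq\mO^\kappa$ and $0<\varepsilon<a$, let $B_{F,\varepsilon}$ be the set of $y'\in S'$ with
\[ \delta'(x',\varrho,y')>a-\varepsilon,\quad f(y')>f(y)-\varepsilon\ \ (f\in F). \]
Let $g$ be the conjunction of the observables $\tau_{f(y),f(y)-\varepsilon}(f)$, over those $f\in F$ with $f(y)\ge\varepsilon$. Then $g(y)=1$, so $(\Diamond_\varrho g)(x')\ge(\Diamond_\varrho g)(x)\ge a$. Some $y'$ therefore has $\delta'(x',\varrho,y')>a-\varepsilon$ and $g(y')>0$, and it lies in $B_{F,\varepsilon}$.

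The sets $B_{F,\varepsilon}$ are non-empty and downward directed, so an ultrafilter $V$ contains them all. It satisfies $\lim_V\delta'(x',\varrho,\cdot)\ge a$ and $\lim_Vf\ge f(y)$ for all $f\in\mO^\kappa$. Upper compactness of $\mS'$ gives the state required by (S2).

For (S3), let $\kappa=\ds$ and $a=\delta'(x',\varrho,y')>0$. Now let $B_{F,\varepsilon}$ be the set of $y\in S$ with
\[ \delta(x,\varrho,y)>a-\varepsilon,\quad f(y)<f(y')+\varepsilon\ \ (f\in F). \]
Let $g$ be the disjunction of the observables $\tau_{f(y')+\varepsilon,f(y')}(f)$, over those $f\in F$ with $f(y')+\varepsilon\le1$. Then $g(y')=0$, so $(\Box_\varrho g)(x)\le(\Box_\varrho g)(x')\le1-a$. Hence some $y$ satisfies
\[ 1-\delta(x,\varrho,y)+g(y)<1-a+\varepsilon<1. \]
It has $\delta(x,\varrho,y)>a-\varepsilon$ and $g(y)<1$, so it lies in $B_{F,\varepsilon}$. Take an ultrafilter containing all these sets and apply lower compactness of~$\mS$.
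\end{proof}

For negative results we use the FLTS $\mT(c,e)$, where $c<1$ and $0<e\le1$. Its states are $x,x',y,y'$. Every label has value $0$ at $x$ and $x'$, value $1$ at $y$, and value $c$ at~$y'$. For every action, the non-zero transitions are
\[ x\xrightarrow{e}y,\quad x\xrightarrow{1}y',\quad x'\xrightarrow{1}y',\quad y\xrightarrow{1}y,\quad y'\xrightarrow{1}y'. \]
We have $x\not\lesssim^s x'$, since $y$ could only be matched by $y'$, which violates (S1). Hence also $x\not\lesssim^{\ds}x'$.

\begin{proof}[Proof of Theorem~\ref{thm:HM}]
Theorem~\ref{thm:pres} and Lemmas~\ref{lem:sep} and~\ref{lem:obs} show that (a) implies (b). By Proposition~\ref{prop:classes}, (b) implies (c).

Suppose (a) fails. Then there are $c<1$ and $e\in(0,1]$ such that $t(c)\ge e$ for all terms with $t(1)=1$. For an arbitrary term $t$, apply this to the term $t(1)\to t$. We obtain $e\otimes t(1)\le t(c)$.

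Consider $\mT(c,e)$ and a formula $\varphi$ of $\FK{\kappa}{H}$. Modal operators act as the identity at $y$ and $y'$. Erasing them and renaming all labels to $p$ gives a term $t$ with $\varphi(y)=t(1)$ and $\varphi(y')=t(c)$. Thus $e\otimes\varphi(y)\le\varphi(y')$, and
\begin{gather*}
(\tuple{\varrho}\varphi)(x)=\varphi(y')=(\tuple{\varrho}\varphi)(x'),\\
([\varrho]\varphi)(x)\le\varphi(y')=([\varrho]\varphi)(x').
\end{gather*}
The labels agree at $x$ and $x'$, and the other constructors are increasing. So $\psi(x)\le\psi(x')$ for all formulas $\psi$ of $\FK{\kappa}{H}$, and (c) fails.
\end{proof}

Combining Theorems~\ref{thm:pres} and~\ref{thm:HM} gives the following.

\begin{corollary}\label{cor:HM}
If $\FK{\kappa}{H}$ is sharp, in particular if $\triangle\in H$, then both $\FK{\kappa}{H}$ and $\FP{\kappa}{H}$ characterize $\lesssim^\kappa$ on all $\kappa$-compact pairs.
\end{corollary}

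By Proposition~\ref{prop:classes} and Example~\ref{ex:interval}, this properly extends \cite[Theorem~4]{NN21}. To see that it also contains \cite[Theorem~2]{NN21}, recall the hypotheses used there, which refer to $\FK{s}{\triangle}$. An FLTS is {\em witnessed} if the supremum defining each $(\tuple{\varrho}\varphi)(x)$ is attained. It is {\em modally saturated} if the following holds for all $x$, $\varrho$, $a\in(0,1]$ and every infinite set $\Gamma$ of formulas. Suppose each finite $\Psi\subseteq\Gamma$ admits a $y$ with $\delta(x,\varrho,y)\otimes(\bigwedge\Psi)(y)\ge a$. Then some $y$ has $\delta(x,\varrho,y)\ge a$ and $\varphi(y)>0$ for all $\varphi\in\Gamma$.

\begin{proposition}
Every FLTS that is witnessed and modally saturated w.r.t.\ $\FK{s}{\triangle}$ is $s$-compact.
\end{proposition}

\begin{proof}
Let $a=\lim_V\delta(x,\varrho,\cdot)>0$. For $f\in\mO^s$ and $n\ge1$, put $c_f=\lim_Vf$ and consider the finite subset $\Phi[f;c_f-1/n,c_f-2/n,1/2]$ of $\FK{s}{\triangle}$. Since $\{y\mid f(y)\ge c_f-1/n\}\in V$, one of its members, $\varphi_{f,n}$, equals $1$ on a set in~$V$.

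Let $\Gamma$ consist of all $\triangle^m\varphi_{f,n}$ with $m\ge1$; repeating $\triangle$ makes $\Gamma$ infinite. For finite $\Psi\subseteq\Gamma$, the formula $\bigwedge\Psi$ equals $1$ on a set in~$V$. So $(\tuple{\varrho}\bigwedge\Psi)(x)\ge a$, and this supremum is attained. Saturation gives $y$ with $\delta(x,\varrho,y)\ge a$ and $\varphi_{f,n}(y)=1$ for all $f,n$. Then $f(y)>c_f-2/n$ for all $n$, so $f(y)\ge c_f$.
\end{proof}

\section{Logical Characterizations without the Baaz Projection}
\label{sec:free}

We first delete $\triangle$ from the fragments of PDL, and then from the fragment without program constructors. In the former, tests express the t-norm, since $\tuple{\varphi?}\psi=\varphi\otimes\psi$. Thus $\FK{\kappa}{\otimes}$ is, up to equivalence, a sublanguage of $\FP{\kappa}{\emptyset}$.

\begin{theorem}\label{thm:free}
Let $\otimes$ be a left-continuous t-norm and $\kappa\in\{s,\ds\}$.
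\begin{enumerate}
\item If $\otimes$ is isomorphic to the {\L}ukasiewicz or the product t-norm, then $\FP{\kappa}{\emptyset}$ characterizes $\lesssim^\kappa$ on all $\kappa$-compact pairs. So does the sublanguage of $\FK{\kappa}{\otimes}$ whose only constants, alone or before $\to$, are $1$ and the image of $1/2$ under the isomorphism.
\item Otherwise, some FLTS with four states has states $x\not\lesssim^\kappa x'$ that agree on all formulas of $\fPDL$, even with unrestricted implication and tests.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first assertion, by Theorem~\ref{thm:pres} and Lemmas~\ref{lem:sep} and~\ref{lem:obs}, it suffices to check (A) and (B) for the sublanguage. These conditions are invariant under isomorphism, so we consider the two standard t-norms.
\begin{itemize}
\item {\L}ukasiewicz: We have $u\oplus u=(\frac12\fto u)\odot(\frac12\fto u)$, so Lemma~\ref{lem:tau} gives (A). For (B), take $c=\frac12\odot\frac12=0$.
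\item Product: We have $(\frac12\fto u)=\min\{1,2u\}$. Choose $n\ge1$ with $(b/a)^n\le\varepsilon/2$ and $m\ge0$ with $1\le2^ma^n<2$. The term $\min\{1,2^mu^n\}$ gives (A). For (B), take $c=2^{-j}\le r'$, so that $(r\fto c)=c/r<c/r'=(r'\fto c)$.
\end{itemize}

For the second assertion, (T1) provides $c<1$ with $e=\inf_nc^n>0$. Consider $\mT(c,e)$. Deleting a cycle from a path does not lower its degree, so the iterations in~\eqref{eq:prog} can be restricted to $n\le3$. By~\eqref{eq:prog}, every formula of $\fPDL$ is therefore equivalent in this FLTS to one built from constants and labels by $\land,\lor,\otimes,\to,\tuple{\varrho},[\varrho]$. Let $\varphi$ range over such formulas.

Write $u\sim v$ if $c^n\otimes u\le v$ and $c^n\otimes v\le u$ for some~$n$. This relation is compatible with $\min$, $\max$, $\otimes$ and $\fto$: the exponents for the two arguments add. For instance, if $c^n\otimes v\le u$ and $c^m\otimes u'\le v'$, then
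\[ c^{n+m}\otimes(u\fto u')\otimes v\le c^m\otimes u'\le v'. \]
Since $1\sim c$, induction gives $\varphi(y)\sim\varphi(y')$. Hence
\[ e\otimes\varphi(y)\le\varphi(y')\le(e\fto\varphi(y)). \]
So $\tuple{\varrho}\varphi$ and $[\varrho]\varphi$ have the value $\varphi(y')$ at both $x$ and $x'$. As the labels agree there too, so do all formulas.
\end{proof}

Without tests, deleting $\triangle$ leaves the language $\FK{\ds}{\emptyset}$. Its terms satisfy
\begin{equation}\label{eq:min}
\min\{c,t(1)\}\le t(c)\quad\text{for all }c\in[0,1].
\end{equation}
Indeed, this holds for $p$ and constants and is preserved by $\land$ and~$\lor$. It says that $t(c)\ge c$ or $t(c)\ge t(1)$, and each alternative passes from $t$ to $a\to t$. Thus $\FK{\ds}{\emptyset}$ is never sharp.

One may ask whether it characterizes {\em fuzzy directed simulations}~\cite{Ng26} instead. These are the fuzzy relations $Z$ such that $Z(x,x')\le(p(x)\fto p(x'))$ for all labels $p$, every $y'$ admits a $y$ with
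\begin{equation}\label{eq:back}
Z(x,x')\otimes\delta'(x',\varrho,y')\le\delta(x,\varrho,y)\otimes Z(y,y'),
\end{equation}
and the symmetric forward condition holds. By \cite[Theorem~3.7]{Ng26}, for right-continuous $\otimes$ and image-finite FLTSs, the greatest one is $\inf_\varphi(\varphi(x)\fto\varphi(x'))$. Here $\varphi$ ranges over $\FK{\ds}{\emptyset}$ extended by the constructor $a\otimes\varphi$. It is asked there whether this constructor can be omitted. For $\otimes=\min$ it can, being $a\land\varphi$. This is the only such case.

\begin{proposition}\label{prop:question}
If $\otimes\ne\min$, some FLTS with four states has states $x,x'$ such that every fuzzy directed simulation $Z$ on it satisfies
\[ Z(x,x')<\inf\{\varphi(x)\fto\varphi(x')\mid\varphi\in\FK{\ds}{\emptyset}\}. \]
\end{proposition}

\begin{proof}
Choose $c$ with $c\otimes c<c$, and remove from $\mT(c,c)$ the transitions from $x$ to~$y'$. The labels give $Z(y,y')\le c$, so $Z(x,x')\le c\otimes c$ by~\eqref{eq:back}.

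We show by induction that $c\otimes\varphi(x)\le\varphi(x')$, so that the infimum is at least~$c$. If $\varphi$ is $\tuple{\varrho}\psi$ or $[\varrho]\psi$, then $\varphi(x)$ is $c\otimes\psi(y)$ or $c\fto\psi(y)$. In both cases, applying~\eqref{eq:min} to the term obtained from $\psi$ as in the proof of Theorem~\ref{thm:HM} gives
\[ c\otimes\varphi(x)\le\min\{c,\psi(y)\}\le\psi(y')=\varphi(x'). \]
For $a\to\psi$, use $c\otimes(a\fto u)\le(a\fto c\otimes u)$. Constants, labels, $\land$ and $\lor$ are immediate.
\end{proof}

The same proof applies to every complete linear residuated lattice whose multiplication is not the meet, and so covers the setting of~\cite{Ng26}.

\section{Ultrafilter Extensions and Logical Characterizations for Arbitrary FLTSs}
\label{sec:ue}

In classical modal logic, modal equivalence is bisimilarity between ultrafilter extensions \cite[Section~2.5]{BRV}, and the modally saturated models form a maximal Hennessy-Milner class~\cite{Hol95}. We adapt the construction to fuzzy transitions and then study which positive logics admit such results.

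\subsection{Ultrafilter Extensions of FLTSs}

\begin{definition}
The {\em ultrafilter extension} $\hat\mS=\tuple{\hat S,\hat\delta,\hat L}$ of $\mS$ has the ultrafilters on $S$ as states, with $\hat L(U)(p)=\lim_Up^\mS$ and
\begin{align*}
\hat\delta(U,\varrho,V)&=\inf\nolimits_{B\in V}m_{U,\varrho}(B),\quad\text{where}\\
m_{U,\varrho}(B)&=\lim\nolimits_U\big(x\mapsto\sup\nolimits_{y\in B}\delta(x,\varrho,y)\big).
\end{align*}
The principal ultrafilter of $x$ is denoted by~$\hat x$.
\end{definition}

Directly from the definition,
\begin{equation}\label{eq:principal}
\hat\delta(\hat x,\varrho,V)=\lim\nolimits_V\delta(x,\varrho,\cdot).
\end{equation}
In particular, $x\mapsto\hat x$ is an isomorphism when $S$ is finite.

By a {\em continuous $\kappa$-language} we mean one of the following:
\begin{itemize}
\item the set $\mO^\kappa$;
\item for $\kappa=s$, a sharp $\FK{s}{H}$ in which all members of $H$ are continuous and $\otimes$ is Archimedean;
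\item for $\kappa=\ds$, a sharp $\FK{\ds}{H}$ in which all members of $H$ are continuous and $\otimes$ is isomorphic to~$\odot$.
\end{itemize}
For the t-norms indicated, $H=\{\otimes\}$ is an example.

\begin{lemma}\label{lem:truth}
For every FLTS $\mS$, every $U\in\hat S$ and every formula $\varphi$ of a continuous $\kappa$-language, $\varphi^{\hat\mS}(U)=\lim_U\varphi^\mS$. Moreover, $\hat\mS$ is $\kappa$-compact.
\end{lemma}

\begin{proof}
Fix $U$ and $\varrho$, and write $m=m_{U,\varrho}$. We have $m(\emptyset)=0$ and $m(B\cup C)=\max\{m(B),m(C)\}$. For $B\ne\emptyset$,
\begin{equation}\label{eq:max}
m(B)=\max\{\hat\delta(U,\varrho,V)\mid B\in V\}.
\end{equation}
Indeed, no value on the right exceeds $m(B)$. If $m(B)>0$, the sets $C$ with $m(C)<m(B)$ form an ideal not containing~$B$. An ultrafilter that contains $B$ and is disjoint from this ideal attains $m(B)$.

Let $k:[0,1]^2\to[0,1]$ be continuous and increasing in its first argument. We claim that, for every $g:S\to[0,1]$,
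\begin{multline}\label{eq:exchange}
\sup\nolimits_Vk\big(\hat\delta(U,\varrho,V),\lim\nolimits_Vg\big)\\
=\lim\nolimits_U\big(x\mapsto\sup\nolimits_yk(\delta(x,\varrho,y),g(y))\big).
\end{multline}
Suppose $g$ takes finitely many values $c_j$, on non-empty sets $B_j$ that partition~$S$. Every $V$ contains exactly one $B_j$, so by~\eqref{eq:max} the left side is $\max_jk(m(B_j),c_j)$. The right side has the same value, by continuity and monotonicity of~$k$. An arbitrary $g$ is a uniform limit of such functions, and $k$ is uniformly continuous. This proves~\eqref{eq:exchange}.

The first assertion follows by induction on~$\varphi$. All propositional constructors of a continuous language are continuous; for $a\to\varphi$ this follows from (T1). For diamonds, use~\eqref{eq:exchange} with $k$ the t-norm of the language. Boxes occur only under a t-norm isomorphic to $\odot$, whose residuum is continuous. For them, use $k(d,u)=1-(d\fto u)$.

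Give $\hat S$ the compact Stone topology, with basic open sets $\{V\mid B\in V\}$. Each map $V\mapsto\lim_Vg$ is continuous, so all observables are continuous on $\hat S$. The map $\hat\delta(U,\varrho,\cdot)$ is upper semicontinuous: if $\hat\delta(U,\varrho,V)<a$, then $m(B)<a$ for some $B\in V$, and $\hat\delta(U,\varrho,W)<a$ whenever $B\in W$. Any ultrafilter $\mathcal{V}$ on $\hat S$ converges to some $V\in\hat S$. Then $\hat\delta(U,\varrho,V)\ge\lim_{\mathcal{V}}\hat\delta(U,\varrho,\cdot)$, and $f(V)=\lim_{\mathcal{V}}f$ for all observables~$f$.
\end{proof}

\subsection{Logical Characterizations}

The next theorem makes no assumption on the FLTSs.

\begin{theorem}\label{thm:all}
Consider the following property of a language~$\mL$: for all FLTSs $\mS,\mS'$ and all $x\in S$, $x'\in S'$,
\begin{equation}\label{eq:else}
x\le_\mL x'\quad\text{iff}\quad\hat x\lesssim^\kappa\hat x'.
\end{equation}
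\begin{enumerate}
\item The implication from left to right holds for every sharp $\FK{\kappa}{H}$.
\item The equivalence holds for every continuous $\kappa$-language.
\item For $\kappa=\ds$, the equivalence holds for $\FK{\ds}{H}$ iff this language is sharp, all members of $H$ are continuous, and $\otimes$ is isomorphic to the {\L}ukasiewicz t-norm.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:truth}, $x$ and $\hat x$ agree on all observables, and ultrafilter extensions are compact. So Lemma~\ref{lem:obs} gives~\eqref{eq:else} for $\mO^\kappa$. Lemma~\ref{lem:sep} then gives the first assertion. If $\mL$ is continuous and $\hat x\lesssim^\kappa\hat x'$, then $\varphi(x)=\varphi(\hat x)\le\varphi(\hat x')=\varphi(x')$ for all $\varphi\in\mL$. This gives the second assertion and the ``if'' part of the third.

Suppose \eqref{eq:else} holds for $\mL=\FK{\ds}{H}$. An FLTS with four states is isomorphic to its extension, so $\mL$ is sharp by Theorem~\ref{thm:HM}. Comparing~\eqref{eq:else} for $\mL$ and for $\mO^{\ds}$ shows that $\le_\mL$ and $\le_{\mO^{\ds}}$ coincide between any two FLTSs. Therefore
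\begin{equation}\label{eq:same}
\varphi(x)=\varphi(\hat x)\quad\text{for all states $x$ and all }\varphi\in\mL.
\end{equation}

Let $F(u)$ be one of $t(u)$, $u\otimes c$ and $u\fto c$, where $t$ is a term and $c\in[0,1]$. Let $\psi$ be $t(p)$, $\tuple{\varrho}c$ or $[\varrho]c$, respectively. We claim that $F$ is continuous. If not, there are $\varepsilon>0$ and a sequence $u_n\to u$ such that either $F(u_n)\le F(u)-\varepsilon$ for all $n$, or $F(u_n)\ge F(u)+\varepsilon$ for all~$n$.

Take the FLTS with distinct states $x,z,y_1,y_2,\dots$, in which $\delta(x,\varrho,y_n)=1$, $\delta(y_n,\varrho,z)=u_n$, $p(y_n)=u_n$, and all other degrees are~$0$. Then $\psi(y_n)=F(u_n)$. Let $V$ be a non-principal ultrafilter on its states. In the extension, $\hat\delta(\hat x,\varrho,V)=1$ and $p(V)=u$. Also, $\hat\delta(V,\varrho,W)$ is $u$ for $W=\hat z$ and $0$ otherwise. So $\psi(V)=F(u)$. According to the two alternatives,
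\begin{align*}
(\tuple{\varrho}\psi)(x)&<F(u)\le(\tuple{\varrho}\psi)(\hat x),\quad\text{or}\\
([\varrho]\psi)(x)&>F(u)\ge([\varrho]\psi)(\hat x).
\end{align*}
Both contradict~\eqref{eq:same}, which proves the claim.

Since all constants are terms, the members of $H$ and $\otimes$ are continuous in each argument separately. An increasing function with this property is continuous. (Move the coordinates of a point up, and then down, one at a time, and use monotonicity on the resulting box.) If $\otimes$ were not Archimedean, the element $e$ from (T2) would satisfy $(e\fto u)=u$ for $u<e$ and $(e\fto e)=1$. The term $e\to p$ would then be discontinuous. If $\otimes$ were isomorphic to the product, $u\mapsto(u\fto0)$ would be discontinuous at~$0$. By (T1), $\otimes$ is isomorphic to~$\odot$.
\end{proof}

Finally, compactness is the exact condition for continuous languages.

\begin{theorem}\label{thm:max}
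Let $\mL$ be a continuous $\kappa$-language. For every FLTS $\mS$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\mS$ is $\kappa$-compact;
\item[(b)] $\mL$ characterizes $\lesssim^\kappa$ on $\tuple{\mS,\mS'}$ and on $\tuple{\mS',\mS}$ for every $\kappa$-compact $\mS'$;
\item[(c)] $x\lesssim^\kappa\hat x$ and $\hat x\lesssim^\kappa x$ for all $x\in S$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:HM} and Lemma~\ref{lem:obs}, (a) implies (b). Taking $\mS'=\hat\mS$ and using Lemma~\ref{lem:truth} shows that (b) implies (c).

Assume (c), and let $a=\lim_V\delta(x,\varrho,\cdot)>0$. By~\eqref{eq:principal}, $\hat\delta(\hat x,\varrho,V)=a$. Condition (S2) for $\hat x\lesssim^\kappa x$ gives $y$ with $\delta(x,\varrho,y)\ge a$ and $V\lesssim^\kappa y$. By preservation and Lemma~\ref{lem:truth}, $f(y)\ge f(V)=\lim_Vf$ for all $f\in\mO^\kappa$. For $\kappa=\ds$, condition (S3) for $x\lesssim^{\ds}\hat x$ likewise gives $y$ with $\delta(x,\varrho,y)\ge a$ and $y\lesssim^{\ds}V$. Then $f(y)\le\lim_Vf$ for all $f\in\mO^{\ds}$.
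\end{proof}

\begin{corollary}
If a class of FLTSs properly contains the $\kappa$-compact ones, then no continuous $\kappa$-language characterizes $\lesssim^\kappa$ on all pairs from that class.
\end{corollary}

\section{Conclusions}
\label{sec:conc}

The characterizations of crisp (directed) simulations in~\cite{NN21} used the Baaz projection and, in the directed case, image-finiteness. We have shown that sharpness is the exact requirement on increasing connectives, and that it suffices on all compact FLTSs, for every left-continuous t-norm. Up to isomorphism, positive PDL can dispense with the Baaz projection for exactly two t-norms, {\L}ukasiewicz and product. Only the former allows the characterization of directed simulations by positive modal formulas to extend to arbitrary FLTSs through ultrafilter extensions.

Maximality of the compact class has been proved for continuous languages, and we do not claim it for languages with~$\triangle$. For simulations, Theorem~\ref{thm:all} gives only a sufficient condition for~\eqref{eq:else}.

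\end{document}
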